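# A short proof of selection consistency for spatial additive models

Claude

*Autonomous unpublished manuscript*

**Summary.** The adaptive group lasso is a standard device for deciding which components of an additive model are present. Nandy *et al.* (2017) established its selection consistency, with a rate of convergence, under spatially dependent errors and a spatially weighted loss. We give a short, self-contained proof. Comparing the fit with the zero fit removes all null components at once, and a second-moment calculation handles the remaining ones. The rate obtained is sharper than the original, and neither normality nor decay of the error covariance is used. We make explicit the covariate conditions on which the original argument relies, and show that the theorem is false if they are omitted. A short treatment of the initial group lasso is also included.

*Keywords*: Adaptive group lasso; Additive models; B-splines; Selection consistency; Spatial dependence

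## 1. Introduction

Spatial studies often record many covariates, of which only a few affect the response. An additive model lets these effects be non-linear. Once each effect is expanded in splines, choosing covariates amounts to choosing groups of coefficients, and the basic question is whether a penalized fit finds the right groups.

Yuan and Lin (2006) studied the group lasso (GL), and Zou (2006) introduced adaptive weights for the lasso. Huang *et al.* (2010) proved that the adaptive group lasso (AGL) is selection consistent in additive models with independent observations. Wei and Huang (2010) treated grouped linear models and Yang and Maiti (2020) treated generalized additive models, in both cases under eigenvalue hypotheses on the design. Nandy *et al.* (2017), henceforth NLM, carried the theory over to spatial errors. Their main result is theorem 3 of that paper, restated for the fitted functions as theorem 4.

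Following Huang *et al.* (2010), NLM write down a candidate solution and check its optimality by bounding seven terms. A separate argument gives the rate. The proof rests on a maximal inequality for dependent Gaussian errors, a bound on the number of groups chosen by the GL and eigenvalue bounds for data-dependent submodels.

We replace all of this by two observations.

(a) The residual of a minimizer is no longer than the response. Under the tuning condition of NLM, this alone excludes every null component. Only the fixed true submodel then needs to be studied, and one inequality gives both the rate and the retention of the true components.

(b) Given the errors, the noise term is a sum of independent centred vectors. Its size therefore depends on the errors only through their sum of squares.

Both have antecedents. The first is a crude safe screening rule in the sense of El Ghaoui *et al.* (2010). Excluding a variable by contradicting its optimality equation goes back at least to Zou (2006), and a similar rough comparison of loss and penalty appears in Ghosh *et al.* (2026). The second reflects the known fact that a random design protects a centred regression function from long memory errors (Efromovich, 1999; Yang, 2001; Kulik and Lorek, 2011). Our contribution is to show that these two devices suffice. The only results quoted in the main proof are textbook properties of B-splines.

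Section 2 defines the estimators and Section 3 states the results. Section 4 gives two examples concerning the covariate conditions, and Section 5 has closing remarks. The proofs are in Appendix A.

## 2. Method for selecting additive components

At sites $\mathbf s_1,\dots,\mathbf s_n\in\mathbb R^d$ we observe

$$Y_i=\mu+\sum_{j=1}^J f_j(X_{ij})+\epsilon_i,\tag{1}$$

where $X_{ij}=X_j(\mathbf s_i)$ is rescaled to $[0,1]$ and $J$ may grow with $n$. The non-zero components are indexed by $A_*=\{1,\dots,q\}$ and the others by $A_0$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_2$ for the norm of $L^2[0,1]$. Positive constants $c$ and $C$ do not depend on $n$ and may change between occurrences.

Let $B=(B_1,\dots,B_m)'$, with $m=m_n$, be the normalized B-splines on quasi-uniform knots. Their degree is fixed and at least the integer $k$ of assumption 1 below. We use three standard facts (Schumaker, 2007; DeVore and Lorentz, 1993):

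$$B_l\geqslant0,\qquad \sum_l B_l=1,\qquad \int_0^1B_l\leqslant C/m;\tag{2}$$

$$c\|b\|^2/m\leqslant\|b'B\|_2^2\leqslant C\|b\|^2/m\qquad\text{for } b\in\mathbb R^m;\tag{3}$$

and, if $f_j$ has Hölder smoothness $\tau$, there is an $\alpha_j\in\mathbb R^m$ with

$$\sup_x|f_j(x)-\alpha_j'B(x)|\leqslant Cm^{-\tau}.\tag{4}$$

Let $\mathbb B_j$ be the $n\times m$ matrix with rows $B(X_{ij})'$, and let $H=I-\mathbf 1\mathbf 1'/n$. Given a spatial weight matrix $\Sigma_{\rm W}$, take the Cholesky factorization $\Sigma_{\rm W}^{-1}=LL'$. Put $Z=L'HY$, $D_j=L'H\mathbb B_j$ and $D=(D_1,\dots,D_J)$. The objective function of NLM is

$$Q(b)=\|Z-Db\|^2+\lambda\sum_{j=1}^J\psi_j\|b_j\|.\tag{5}$$

The GL estimator $\tilde\beta$ is any minimizer with $\lambda=\lambda_{n1}>0$ and $\psi_j=1$. The AGL estimator $\hat\beta$ is any minimizer with $\lambda=\lambda_{n2}>0$ and $\psi_j=1/\|\tilde\beta_j\|$, where an infinite weight forces $b_j=0$. A vector $b\in\mathbb R^m$ represents the centred spline

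$$f_{j,b}(x)=b'B(x)-n^{-1}\sum_i b'B(X_{ij}).$$

The fitted components are $\tilde f_j=f_{j,\tilde\beta_j}$ and $\hat f_j=f_{j,\hat\beta_j}$.

By (2), adding a multiple of $\mathbf 1$ to $b_j$ changes neither $D_jb_j$ nor $f_{j,b_j}$. The penalty therefore places every block of every minimizer in

$$V=\{b\in\mathbb R^m:\mathbf 1'b=0\}.$$

Accordingly, the target $\beta_j$ is the projection of $\alpha_j$ on $V$ for $j\in A_*$, and is $0$ for $j\in A_0$. Then $\|\beta_j\|\leqslant C\sqrt m$ by (3) and (4). With $\theta_i=\sum_{j\leqslant q}(f_j-\alpha_j'B)(X_{ij})$, we have

$$Z-D\beta=L'H(\epsilon+\theta),\qquad\|\theta\|\leqslant C\sqrt n\,m^{-\tau}.\tag{6}$$

## 3. Main theoretical results

The assumptions are labelled as in NLM.

*Assumption 1.*

(a) The number $q$ and the functions $f_1,\dots,f_q$ are fixed, and $\|f_j\|_2\geqslant k_f>0$ for $j\leqslant q$.

(b) Distances between distinct sites are bounded away from zero.

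(c) The errors come from a centred stationary Gaussian field with an integrable covariance function $\delta_{\rm T}$.

(d) Each $f_j$ satisfies $\mathbb E f_j(X_j)=0$, and $f_j^{(k)}$ is Hölder continuous of order $\nu\in(0,1]$, where $\tau=k+\nu>1$.

(e) The covariate vectors at the $n$ sites are independent copies of $(X_1,\dots,X_J)$, independent of the errors. The marginal densities $g_j$ are uniformly bounded. The vector $(X_1,\dots,X_q)$ has a fixed continuous density $g$ on $[0,1]^q$, whose marginals are positive on $[0,1]$.

(f) $m\to\infty$ and $m=O(n^\gamma)$, where $\gamma=1/(2\tau+1)$.

(g) $\Sigma_{\rm W}$ is generated by a fixed stationary covariance function $\delta$ and has condition number at most $M$.

Part (e) says more than the printed condition of NLM, which mentions only a bounded continuous density. Their argument draws on the spline lemmas of Huang *et al.* (2010), whose setting has independent sampling, a continuous joint density and marginals bounded away from zero. We have written that setting out, requiring continuity and positivity only for the $q$ active covariates. The joint density $g$ may vanish. Section 4.1 shows that the theorem of NLM is false without the positivity of the marginals, and Section 5 covers dependent covariates.

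Of parts (b) and (c) we use only the consequence $\mathbb E\|\epsilon\|^2\leqslant Cn$. In part (g), the diagonal entries of $\Sigma_{\rm W}$ equal $\delta(0)$, so its spectrum lies in $[\delta(0)/M,M\delta(0)]$. Hence

$$c\|x\|\leqslant\|L'x\|\leqslant C\|x\|\qquad\text{for }x\in\mathbb R^n,\tag{7}$$

and the largest eigenvalue of $L$ satisfies $\rho_{\max}(L)\asymp1$.

*Assumption 2.*

(a) For some $r_n\to\infty$, $r_n\max_j\|\tilde\beta_j-\beta_j\|=O_p(1)$. For some $k_b>0$, $\mathbb P(\min_{j\in A_*}\|\tilde\beta_j\|\geqslant k_bb_{n1})\to1$, where $b_{n1}=\min_{j\in A_*}\|\beta_j\|\asymp\sqrt m$.

(b) With $s_n=J-q$, and with the first term omitted if $s_n=0$,

$$\frac{\sqrt{\rho_{\max}^2(L)\,nm\log(s_nm)}}{\lambda_{n2}r_n}+\frac{n^2}{\lambda_{n2}^2r_n^2m}+\frac{\lambda_{n2}m}{n}\to0 .$$

The $s_n$ of NLM is at least $J-q$, so their condition implies this one.

*Theorem 1.* Let assumptions 1 and 2 hold, and put

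$$R_n=\frac mn+\frac1{m^{2\tau}}+\frac{\lambda_{n2}^2}{n^2}.$$

(a) With probability tending to 1,
$$\{j:\hat\beta_j\neq0\}=\{j:\|\hat f_j\|_2>0\}=\{j:\beta_j\ne0\}=A_*.$$

(b) We have
$$\sum_{j=1}^q\|\hat\beta_j-\beta_j\|^2=O_p(mR_n),\qquad\sum_{j=1}^q\|\hat f_j-f_j\|_2^2=O_p(R_n).$$

Theorems 3 and 4 of NLM are the same statements with $R_n$ replaced by

$$\frac{\rho_{\max}^2(L)m^2\log(J_0m)}{n}+\frac1n+\frac1{m^{2\tau}}+\frac{4m\lambda_{n2}^2}{n^2},\tag{8}$$

where $J_0=|A_*\cup\{j:\hat\beta_j\ne0\}|$. Theorem 1 therefore contains both. It improves the first term by a factor $m\log(J_0m)$ and the last by a factor $m$.

Our particular choice of $\beta$ is immaterial. NLM require only that $\|f_{j,\beta_j}-f_j\|_2^2=O_p(m/n+m^{-2\tau})$ for $j\in A_*$. By (3), two such vectors in $V$ are at squared distance $O_p(mR_n)$. Since $\tilde\beta_j\in V$, assumption 2 forces any component of $\beta_j$ along $\mathbf 1$ to have squared norm $O_p(r_n^{-2})=O_p(mR_n)$. Finally, our proof uses assumption 2(a) only to bound the weights $\psi_j$.

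### 3.1. The initial estimator

Theorem 1 needs no analysis of the GL, because the accuracy of $\tilde\beta$ is one of its hypotheses. For completeness we also give a short derivation of that accuracy. Some condition must now separate the null covariates from the active ones, as Section 4.2 shows. Put

$$v(h)=\min_{t\in\mathbb R}\|h-t\|_2^2=\tfrac12\iint\{h(x)-h(y)\}^2\,dx\,dy .$$

We use a compatibility condition of the kind considered by Meier *et al.* (2009): for all bounded measurable $h_1,\dots,h_J$,

$$\operatorname{var}\Big\{\sum_{j=1}^Jh_j(X_j)\Big\}\geqslant c\sum_{j=1}^qv(h_j).\tag{9}$$

This holds if the density of $(X_1,\dots,X_J)$ is bounded below uniformly in $J$. By lemma 1 in Appendix A, it also holds if the vector of null covariates is independent of the vector of active ones.

*Theorem 2.* Let assumption 1 and condition (9) hold, with $m\asymp n^\gamma$. Suppose that $\lambda_{n1}\geqslant c\sqrt{nm\log(Jm)}$ for some $c>0$.

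(a) We have $\sum_{j=1}^J\|\tilde\beta_j-\beta_j\|=O_p(m\lambda_{n1}/n)$ and $\max_j\|\tilde f_j-f_j\|_2=O_p(\sqrt m\,\lambda_{n1}/n)$.

(b) If $m\lambda_{n1}^2/n^2\to0$, then the GL retains all of $A_*$ with probability tending to 1.

These conclusions imply those of theorems 1 and 2 of NLM. Condition (9) plays no part in theorem 1.

## 4. Two examples

In both examples $J=2$, $q=1$, $\Sigma_{\rm W}=I$ and the errors are independent standard normal. We take $\tau=5/2$, $n\asymp m^6$ and equally spaced knots. The examples are not used in the proofs.

### 4.1. A marginal density that vanishes

Let $X_1$ have density $\frac94x^{5/4}$, let $X_2$ be uniform and independent of $X_1$, and let $f_1(x)=x-\mathbb EX_1$. Assumption 1 holds except that $g_1(0)=0$. Splines reproduce $f_1$, so we take $\theta=0$. Then $\|\beta_1\|\asymp\sqrt m$, and the first coordinate of $\beta_1$ tends to $-1/2$. Choose $\lambda_{n1}=m^{3.1}$ and $\lambda_{n2}=m^{4.9}$. We use the notation of Appendix A, where positivity enters only through lemma 1.

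We first check assumption 2. For a polynomial $p$ of the spline degree and a knot interval $I$, integration over the right half of $I$ gives $\int_Ip^2g_1\geqslant cm^{-5/4}\int_Ip^2$. Since $\|\hat G-G\|=O_p(m^{-3})$, lemma 2(b) holds with $nm^{-9/4}$ in place of $n/m$.

The residual $e$ of the GL fitted to $X_1$ alone is centred, independent of the values of $X_2$ and no longer than $Z$. By (10), $\|D_2'e\|=O_p(m^3)=o_p(\lambda_{n1})$. All minimizers of (5) share one residual, so the optimality conditions give $\tilde\beta_2=0$ with probability tending to 1. The argument for (14) then gives

$$\|\tilde\beta_1-\beta_1\|=O_p(m^{9/4}\lambda_{n1}/n)=O_p(m^{-0.65}).$$

Thus assumption 2 holds with $r_n=m^{0.65}$, and $\mathbb P(\hat\beta_2=0)\to1$.

Theorem 3(b) of NLM would now give $\|\Delta\|=O_p(m^{-0.1})$ for $\Delta=\hat\beta_1-\beta_1$. In that case (12) reads

$$2D_1'(Z-D\beta)-2n\hat G\Delta=\frac{\lambda_{n2}\hat\beta_1}{\|\tilde\beta_1\|\,\|\hat\beta_1\|}.$$

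The first coordinate on the right has exact order $m^{3.9}$. By (2), the first row of $G$ has norm at most $2\mathbb EB_1(X_1)=O(m^{-9/4})$. The first coordinate on the left is therefore $O_p(m^3+m^{6-2.25-0.1})=O_p(m^{3.65})$, which is a contradiction.

### 4.2. A null covariate that imitates an active one

Let $(X_1,X_2)$ have density $n\{1-n\,d(x_1,x_2)\}_+$, where $d$ is distance modulo 1. This density is continuous and has uniform marginals. The regression functions $\sin(2\pi X_1)$ and $\sin(2\pi X_2)$ both satisfy assumption 1, after relabelling.

Their mean vectors differ by at most $2\pi/\sqrt n$ in norm, so the total variation distance between the two laws of the data tends to 0. Their coefficient vectors are at distance of order $\sqrt m$, so no estimator is consistent for both. Hence theorem 2, and theorem 1 of NLM, cannot hold under assumption 1 alone.

## 5. Discussion

The proof of theorem 1 is short because the second term in assumption 2(b) makes the penalty on a null group larger than any gain in fit that the group could offer. This is a feature of the tuning condition of NLM. We make no claim about the smaller penalties allowed by Huang *et al.* (2010) for independent errors.

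With independent covariates, the errors may be non-Gaussian, non-stationary or of long memory. The same proof also covers fixed or spatially dependent covariates that are independent of the errors, provided that the error covariance matrix has bounded norm. The noise bound in lemma 2(c) then follows by conditioning on the covariates, because the relevant mean square is at most $C\operatorname{tr}(\mathbb B_*'\mathbb B_*)\leqslant Cqn$. Theorem 1 thus holds for any such design that satisfies lemma 2(a) as an $O_p$-bound, lemma 2(b) and $n^{-1}\sum_if_j(X_{ij})=O_p(\sqrt{R_n})$. The original proof also relies on these three properties.

## Appendix A: Proofs of theorems

A subscript $*$ denotes restriction to the blocks in $A_*$. For independent and identically distributed random vectors $\xi_i$ and a fixed $w\in\mathbb R^n$, expanding the square gives

$$\mathbb E\Big\|\sum_iw_i(\xi_i-\mathbb E\xi_i)\Big\|^2\leqslant\|w\|^2\,\mathbb E\|\xi_1\|^2.\tag{10}$$

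Assumption 1 is in force throughout. The first lemma is a version of an inequality of Stone (1985). It is immediate when $g$ is bounded below, and a standard subdivision argument handles the general case.

*Lemma 1.* For bounded measurable $h_1,\dots,h_q$, $\operatorname{var}\{\sum_{j\leqslant q}h_j(X_j)\}\geqslant c\sum_{j\leqslant q}v(h_j)$.

*Proof.* As $q$ is fixed, it suffices to bound the variance below by $c\,v(h_j)$ for each $j$, say $j=1$. Put $F(x,y)=\{h_1(x)-h_1(y)\}^2$ and $K(x,y)=\int g(x,z)g(y,z)\,dz$, where $z$ stands for the other coordinates, if any. The density of those coordinates is bounded above, so

$$\operatorname{var}\Big\{\sum_{j\leqslant q}h_j(X_j)\Big\}\geqslant\mathbb E\operatorname{var}\{h_1(X_1)\mid X_2,\dots,X_q\}\geqslant c\iint FK .$$

The kernel $K$ is continuous and $K(x,x)\geqslant g_1(x)^2>0$. Hence $K\geqslant c$ on $S=\{(x,y)\in[0,1]^2:|x-y|\leqslant1/N\}$ for some fixed integer $N$.

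With $x_t=x+t(y-x)/N$, the Cauchy–Schwarz inequality gives $F(x,y)\leqslant N\sum_{t=1}^NF(x_{t-1},x_t)$. Each linear map $(x,y)\mapsto(x_{t-1},x_t)$ has determinant $1/N$ and sends the square into $S$. Thus $2v(h_1)=\iint F\leqslant N^3\iint_SF$. ∎

*Lemma 2.*

(a) For any non-random, non-empty $A\subseteq\{1,\dots,J\}$, $\mathbb E\max_{j\in A}\|\mathbb B_j\|^2\leqslant Cn/m+\log(|A|m)$.

(b) With probability tending to 1, $\|D_*b\|^2\geqslant c(n/m)\|b\|^2$ for all $b\in V^q$.

(c) $\|D_*'(Z-D\beta)\|=O_p(\sqrt n+nm^{-\tau-1/2})$.

*Proof.* (a) By (2) and convexity, $(b'B)^2\leqslant\sum_lb_l^2B_l$. Thus $\|\mathbb B_j\|^2\leqslant\max_lN_{jl}$, where $N_{jl}=\sum_iB_l(X_{ij})$. Since $e^u\leqslant1+2u$ on $[0,1]$ and $\mathbb EB_l(X_j)\leqslant C/m$, we have $\mathbb Ee^{N_{jl}}\leqslant e^{Cn/m}$. Jensen's inequality gives $\mathbb E\max_{j,l}N_{jl}\leqslant\log\sum_{j,l}\mathbb Ee^{N_{jl}}$, and the claim follows.

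(b) Let $U_i'$ be the $i$th row of $\mathbb B_*$, so that $\|U_i\|^2\leqslant q$ by (2). Let $G$ be the covariance matrix of $U_1$, and let

$$\hat G=n^{-1}\mathbb B_*'H\mathbb B_*=n^{-1}\sum_iU_iU_i'-\bar U\bar U'.$$

Apply (10) to $U_i$ and, with the Frobenius norm, to $U_iU_i'$. This gives $\|\hat G-G\|=O_p(n^{-1/2})=o_p(1/m)$. For $b_j\in V$, (2) and (3) give

$$v(b_j'B)=\min_t\|(b_j-t\mathbf 1)'B\|_2^2\geqslant c\|b_j\|^2/m.\tag{11}$$

So $b'Gb\geqslant c\|b\|^2/m$ on $V^q$ by lemma 1. Finally, $\|D_*b\|^2\geqslant cn\,b'\hat Gb$ by (7).

(c) By (6), the vector in question is $\mathbb B_*'w+D_*'L'H\theta$, where $w=H\Sigma_{\rm W}^{-1}H\epsilon$. The entries of $w$ sum to 0, so

$$\mathbb B_*'w=\sum_iw_i(U_i-\mathbb EU_i).$$

Applying (10) conditionally on $\epsilon$ gives $\mathbb E\|\mathbb B_*'w\|^2\leqslant q\,\mathbb E\|w\|^2\leqslant Cn$. The other term has norm at most $C\|\mathbb B_*\|\,\|\theta\|=O_p(nm^{-\tau-1/2})$, by part (a) and (6). ∎

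### A.1. Proof of theorem 1

Write $\lambda=\lambda_{n2}$. For each $j$ with $\psi_j<\infty$, the optimality condition for (5) is

$$2D_j'(Z-D\hat\beta)=\lambda\psi_ju_j,\qquad\|u_j\|\leqslant1,\tag{12}$$

where $u_j=\hat\beta_j/\|\hat\beta_j\|$ if $\hat\beta_j\neq0$.

#### A.1.1. The null components

From $Q(\hat\beta)\leqslant Q(0)$ we obtain $\|Z-D\hat\beta\|\leqslant\|Z\|$. Taking norms in (12) therefore shows that

$$\hat\beta_j\neq0\quad\Longrightarrow\quad\lambda\leqslant2\|D_j\|\,\|Z\|\,\|\tilde\beta_j\|.\tag{13}$$

We have $\|Z\|=O_p(\sqrt n)$, since the $f_j$ are bounded and $\mathbb E\|\epsilon\|^2\leqslant Cn$. By (7), lemma 2(a) and assumption 2,

$$\max_{j\in A_0}\|D_j\|\,\|Z\|\,\|\tilde\beta_j\|=O_p\bigg\{\frac{n/\sqrt m+\sqrt{n\log(s_nm)}}{r_n}\bigg\}=o_p(\lambda).$$

Hence, with probability tending to 1, $\hat\beta_j=0$ for all $j\in A_0$.

#### A.1.2. The coefficients

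With probability tending to 1, the preceding conclusion holds together with lemma 2(b) and, by assumption 2(a), with $\max_{j\in A_*}\psi_j\leqslant C/\sqrt m$. On this event put $\Delta=\hat\beta_*-\beta_*\in V^q$. The equations (12) for $j\in A_*$ become

$$D_*'D_*\Delta=D_*'(Z-D\beta)-\tfrac12\lambda(\psi_ju_j)_{j\in A_*}.$$

Taking the inner product with $\Delta$ and using lemma 2(b), we obtain

$$c\,\frac nm\,\|\Delta\|\leqslant\|D_*'(Z-D\beta)\|+\frac{C\lambda}{\sqrt m}.\tag{14}$$

Lemma 2(c) now gives $\|\Delta\|^2=O_p(mR_n)$.

#### A.1.3. The functions

For $j\in A_*$ we have $f_{j,\beta_j}=f_{j,\alpha_j}$, and $n^{-1}\sum_if_j(X_{ij})=O_p(n^{-1/2})$ by (10). Hence $\|f_{j,\beta_j}-f_j\|_2=O_p(n^{-1/2}+m^{-\tau})$ by (4). For $j\in A_0$ this difference is 0. The map $b\mapsto f_{j,b}$ is linear, and its centring constant is at most $n^{-1/2}\|\mathbb B_j\|\,\|b\|$ in absolute value. By (3), uniformly in $j$ and $b$,

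$$\|f_{j,b}-f_j\|_2\leqslant\big(Cm^{-1/2}+n^{-1/2}\|\mathbb B_j\|\big)\|b-\beta_j\|+O_p(n^{-1/2}+m^{-\tau}).\tag{15}$$

For $j\in A_*$, the factor multiplying $\|b-\beta_j\|$ is $O_p(m^{-1/2})$ by lemma 2(a). Thus $\|\hat f_j-f_j\|_2^2=O_p(R_n)$, which completes part (b).

Since $R_n\to0$ and $\|f_j\|_2\geqslant k_f$, with probability tending to 1 we have $\|\hat f_j\|_2>0$, and so $\hat\beta_j\neq0$, for all $j\in A_*$. Also $\beta_j\ne0$ for these $j$, because $b_{n1}\asymp\sqrt m$. Together with Section A.1.1 this proves part (a). ∎

### A.2. Proof of theorem 2

We follow the cone argument of Bickel *et al.* (2009) and Lounici *et al.* (2011), passing from population to sample covariances as in van de Geer and Bühlmann (2009). In place of (10) we use theorem 3.5 of Pinelis (1994): independent centred Euclidean vectors with $\|\xi_i\|\leqslant a_i$ satisfy

$$\mathbb P\Big(\Big\|\sum_i\xi_i\Big\|\geqslant t\Big)\leqslant2\exp\Big\{-t^2\Big/\Big(2\sum_ia_i^2\Big)\Big\}.$$

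Write $\lambda=\lambda_{n1}$ and $\ell=\log(Jm)$, and now form $G$ and $\hat G$ from all $J$ blocks. Apply this inequality block by block to the sums in the proofs of lemma 2(b) and (c), and take a union bound. This gives

$$\eta:=\max_{j,j'}\|\hat G_{jj'}-G_{jj'}\|=O_p(\sqrt{\ell/n}),\qquad\max_j\|\mathbb B_j'w\|=O_p(\sqrt{n\ell}).$$

As $m\asymp n^\gamma$, we have $\|\theta\|\leqslant C\sqrt m$, so $\max_j\|\mathbb B_j\|\,\|\theta\|=O_p(\sqrt{n\ell})$ by lemma 2(a). Since $\sqrt{n\ell}=o(\lambda)$, the event $\max_j\|D_j'(Z-D\beta)\|\leqslant\lambda/4$ has probability tending to 1.

On that event put $\Delta=\tilde\beta-\beta$ and $T=\sum_j\|\Delta_j\|$. The inequality $Q(\tilde\beta)\leqslant Q(\beta)$ yields

$$\|D\Delta\|^2+\tfrac12\lambda T\leqslant\lambda\sum_{j=1}^J\big(\|\Delta_j\|+\|\beta_j\|-\|\tilde\beta_j\|\big)\leqslant2\lambda\sum_{j=1}^q\min(\|\Delta_j\|,\|\beta_j\|).$$

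Hence $T\leqslant4\sqrt q\,\|\Delta_*\|$, $T\leqslant C\sqrt m$ and $\|D\Delta\|^2\leqslant2\lambda T$. By (7), (9) and (11),

$$cT^2/m\leqslant\Delta'G\Delta\leqslant\Delta'\hat G\Delta+\eta T^2\leqslant C(\lambda/n+\eta\sqrt m)\,T.$$

Because $\eta\sqrt m=O_p(\lambda/n)$, it follows that $T=O_p(m\lambda/n)$.

By (15) and lemma 2(a),

$$\max_j\|\tilde f_j-f_j\|_2=O_p\big(T/\sqrt m+T\sqrt{\ell/n}+n^{-1/2}+m^{-\tau}\big).$$

The first term is $O_p(\sqrt m\,\lambda/n)$. The others are $O(\lambda/n)$, since $T\leqslant C\sqrt m$ and $m^{-\tau}\asymp\sqrt{m/n}$. This proves part (a). Part (b) follows because $\|f_j\|_2\geqslant k_f$ for $j\in A_*$. ∎
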